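# No fixed, bounded piecewise-linear neural network solves the support vector machine dual in polynomial time from every initial state

Claude

*Autonomous unpublished manuscript*

## Abstract

Analog networks for support vector machine (SVM) learning are usually required to converge from every initial state. This letter shows that the requirement has an exponential cost. We consider any time-invariant network with finitely many integrators and continuous piecewise-linear activations, whose states are ultimately bounded and whose weights are Lipschitz functions of the data. First, on some three-sample SVMs with $L$-bit data, the network has an initial state from which its dual variables stay far from the unique solution for a time $2^{\Omega(L)}$, with constants depending on the network. No symmetry or Lyapunov stability is assumed. Second, if the data enter only as affine inputs, the best worst-case time on these instances with $n$ integrators has exact order $2^{L/n}$. Third, if the equilibria are semistable when two samples coincide, the time is $\Omega(2^L)$ from a fixed open set of initial states.

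**Keywords:** Neural network; Support vector machine; Computing time; Topological degree; Analog circuits

## 1. Introduction

The case for solving optimization problems with analog neural networks rests on speed. Many circuits of resistors, capacitors and saturating op-amps have followed that of Tank and Hopfield [1]. Their standard guarantee is global convergence: the answer is reached from whatever state the circuit happens to be in.

Networks for the dual quadratic program of the SVM were given in [2,3]. Yang, He and Hu [4], building on [5], obtained a compact one that converges even when the SVM has multiple solutions. They asked how its gains affect the convergence rate, and compared computing times by simulation. A larger question lies behind that comparison. A digital computer solves convex quadratic programs in time polynomial in the length of the data [6]. Can a globally convergent network do the same, if it may have any finite number of additional neurons?

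The closest lower bounds known to us do not decide this question.

- Continuity forces a circuit to hesitate between nearly tied alternatives [7]. For a tie broken by $\lambda$, Gronwall's inequality gives only a time of order $\log(1/|\lambda|)$, which is linear in the number of bits.
- Spectral arguments give power laws for stationary linear iterations [8,9] and for smooth gradient-based dynamics [10]. In particular, [8] gives the $p$th root of the condition number for $p$-step methods. These arguments need a linearization.

Computing times of particular flows have also been analyzed [11]. General saturating networks are harder to constrain, since they can simulate digital computation [12] and need not be differentiable at their equilibria. For example, $\dot\xi=\xi^2+\lambda$ takes a time of order $\lambda^{-1/2}$ to pass the origin, whereas $\dot\xi=|\xi|+\lambda$ takes a logarithmic time.

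We answer the question in the negative for piecewise-linear networks with ultimately bounded states and Lipschitz dependence on the data. Every such network has an equilibrium near which some trajectory remains for a time of order $\varepsilon^{-\gamma}$ after *any* change of size $\varepsilon$ in the weights (Theorem 1). At an SVM with multiple solutions, a small change of the data makes this equilibrium a wrong answer (Theorem 2). Thus the case that motivated [4] is an obstacle to polynomial time for all networks of this kind.

The proof borrows the Laplace-domain treatment of switching from [13], integration with respect to the Euler characteristic [14], and Ekeland's penalization argument [15].

## 2. Architecture of the models

### 2.1. Preliminaries

For samples $z_i$ with labels $y_i=\pm1$, the dual of the linear SVM is

$$
\min\ F(\alpha)=\tfrac12\alpha^TQ\alpha-\mathbf e^T\alpha
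\quad\text{s.t.}\quad y^T\alpha=0,\quad 0\le\alpha_i\le h, \tag{1}
$$

where $q_{ij}=y_iy_jz_i^Tz_j$ and $\mathbf e=(1,\dots,1)^T$. We need only three samples on a line:

$$
z=(1+\lambda,\ 1-\lambda,\ -1),\qquad y=(1,1,-1)^T,\qquad h=1,\qquad |\lambda|\le\tfrac12 . \tag{2}
$$

At $\lambda=0$ a sample is repeated, and the solutions form the segment $\alpha_1+\alpha_2=\alpha_3=1/2$. Put $a=2/(2-|\lambda|)^2\in[1/2,8/9]$. For $\lambda>0$ and feasible $\alpha$,

$$
F(\alpha)=\tfrac12\big((2-\lambda)\alpha_3+2\lambda\alpha_1\big)^2-2\alpha_3
\ \ge\ F(0,a,a)+(\alpha_3-a)^2+3\lambda\alpha_1\alpha_3 .
$$

So the unique solution is $(0,a,a)$ for $\lambda>0$ and, by symmetry, $(a,0,a)$ for $\lambda<0$.

Call $\alpha$ *wrong* if $\operatorname{sgn}(\lambda)(\alpha_2-\alpha_1)\le1/4$. Throughout, $\|\cdot\|$ is the maximum norm.

**Remark 1.** A wrong vector is at distance at least $1/8$ from the solution. If it is feasible, its objective error is at least $|\lambda|/32$. Indeed, for $\lambda>0$, either $\alpha_3\le3/8$, or $\alpha_3>3/8$ and $\alpha_1>1/16$.

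### 2.2. Existing models

With unit time constant, the network of [4] is

$$
\dot x=\operatorname{diag}(d_i)(\alpha-x)-(Q+yy^T)\alpha+\mathbf e-y\mu,\qquad \dot\mu=y^T\alpha, \tag{3}
$$

where $d_i>0$ and $\alpha_i=(|x_i|-|x_i-h|+h)/2$. The choice $d_i=1$ gives the model of [5], and removing $yy^T$ gives that of [3]. These networks and the projection network of [2] all consist of integrators, weighted sums and absolute values. Their weights are polynomials in the data.

### 2.3. A general model

By a *network* with $n$ integrators and $m$ gates we mean a system

$$
\dot\xi=A\xi+B|u|+b,\qquad u=C\xi+D|u|+c, \tag{4}
$$

where $\xi\in\mathbb R^n$, $u\in\mathbb R^m$, the absolute value acts componentwise, and $D$ is strictly lower triangular. Hence $\xi$ determines $u$. Every continuous piecewise-affine vector field with finitely many pieces has this form [16]. We call $W=(A,B,C,D,b,c)$ the *weights* and denote the vector field by $\Phi_W$.

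The network is *ultimately bounded* if one bounded set eventually contains each trajectory. This models a finite supply voltage.

A *network for* (2) consists of fixed numbers $n,m$, a continuous readout $\alpha=H(\xi,\lambda)$, and weights satisfying

$$
\|W(\lambda)-W(0)\|=O(|\lambda|). \tag{5}
$$

Without a condition like (5), the answer could simply be wired in.

## 3. Computing time analysis

Fix $W$. A *pattern* is a vector $\pi\in\{-1,0,1\}^m$, and $Z(\pi)$ is the set of indices of its zero entries. Write $\omega\succeq\pi$ if $\omega$ agrees with $\pi$ outside $Z(\pi)$. Define

$$
\phi_\pi(u)_j=\begin{cases}|u_j|,&j\in Z(\pi),\\ \pi_ju_j,&j\notin Z(\pi).\end{cases}
$$

A pattern $\sigma$ without zeros is *full*. For such a pattern put

$$
\Sigma=\operatorname{diag}(\sigma),\qquad A_\sigma=A+B\Sigma(I-D\Sigma)^{-1}C .
$$

Choose $s_0>0$ smaller than the modulus of every nonzero eigenvalue of every $A_\sigma$.

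Given $\pi$ and $\omega\succeq\pi$, say that $u$ *obeys* $\omega$ if $u_j=0$ on $Z(\omega)$ and $\omega_ju_j\ge0$ on $Z(\pi)\setminus Z(\omega)$. If these inequalities are strict, $u$ *has pattern* $\omega$. When $u$ obeys $\omega$, we have $\phi_\pi(u)=\Sigma u$ for every full $\sigma\succeq\omega$.

For $0<s<s_0$ and $g\in\mathbb R^m$, consider the map

$$
G(\eta)=s\eta-A\eta-B\phi_\pi(u),\qquad\text{where } u=C\eta+D\phi_\pi(u)+g. \tag{6}
$$

The set $K_\omega$ of those $\eta$ for which $u$ obeys $\omega$ is a closed convex polyhedron. On it $G$ is affine, with the invertible matrix $sI-A_\sigma$. Thus $G$ has finite fibers and is proper, locally uniformly in $(s,g)$. Its Brouwer degree is therefore independent of $(s,g)$. We call it the *index* $\iota(\pi)$.

Near a point with pattern $\omega$, the map $G$ agrees, up to translations, with the positively homogeneous map (6) for $\omega$ and $g=0$. Its local degree there is $\iota(\omega)$. Hence, writing $\omega(\eta)$ for the pattern at $\eta$,

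$$
\iota(\pi)=\sum_{\eta:\,G(\eta)=\zeta}\iota(\omega(\eta))\qquad\text{for every }\zeta\in\mathbb R^n. \tag{7}
$$

The first lemma shows that a nonzero index passes to a solution of polynomial growth.

**Lemma 1.** *Let $\iota(\pi)\ne0$, and let $f(t),g(t)$ be vectors of polynomials. Then there are polynomial vectors $p,v$ and a pattern $\omega\succeq\pi$ with $\iota(\omega)\ne0$ such that, for all large $t$, the vector $v(t)$ has pattern $\omega$ and*

$$
\dot p=Ap+B\phi_\pi(v)+f,\qquad v=Cp+D\phi_\pi(v)+g. \tag{8}
$$

**Proof.** For a polynomial $p=\sum_l p_lt^l/l!$, put $\hat p(s)=\sum_l p_ls^{-l}$. For a rational function with Laurent expansion $\rho=\sum_l\rho_ls^{-l}$ at zero, put $[\rho](t)=\sum_{l\ge0}\rho_lt^l/l!$. Then

$$
[\hat p]=p,\qquad [s\rho]=\frac{d}{dt}[\rho],\qquad s\hat p=\widehat{\dot p}+sp(0).
$$

If $p\ge0$ for large $t$, then $\hat p\ge0$ for small $s>0$. If $\rho\ge0$ for small $s>0$, then $[\rho]\ge0$ for large $t$.

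A *witness* for $\omega\succeq\pi$ is a polynomial pair $(p,v)$ such that, for large $t$, (8) holds and $v$ obeys $\omega$. Witnesses satisfy (8) identically with $\Sigma v$ in place of $\phi_\pi(v)$, for any full $\sigma\succeq\omega$. In particular, the witnesses for $\omega$ form a convex set. Choose one witness for each pattern that has any, and let $R>0$ bound all the chosen values $\|p(0)\|$.

Use $\hat g(s)$ for $g$ in (6), and set

$$
Y=\{\zeta:\|\zeta-\hat f(s)\|\le Rs\},\qquad X_\omega=K_\omega\cap G^{-1}(Y).
$$

Each $X_\omega$ is a compact convex polytope. We claim that, for all small $s$, it is nonempty exactly when $\omega$ has a witness.

The chosen witness gives $\hat p\in K_\omega$ and $G(\hat p)=\hat f+sp(0)\in Y$. Conversely, suppose that $X_\omega\ne\emptyset$ along a sequence $s\to0$. The constraints defining $X_\omega$ have coefficients rational in $s$. Along a subsequence the same $n$ constraints determine a vertex, which is thus a rational function $\eta(s)$. Rational functions have constant sign for small $s>0$, so $\eta(s)\in X_\omega$ for all small $s$. Since $G(\eta(s))-\hat f(s)=O(s)$, applying $[\cdot]$ to (6) shows that $([\eta],[u])$ is a witness. This proves the claim.

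Fix such a small $s$. Let $E_\omega=Z(\pi)\setminus Z(\omega)$. For $S\subseteq E_\omega$, obtain $\omega^S$ from $\omega$ by setting the entries in $S$ to zero. By inclusion–exclusion, the points of $X_\omega$ that have pattern $\omega$ have the indicator function $\sum_S(-1)^{|S|}\mathbf 1_{X_{\omega^S}}$. As $G$ is injective on $X_\omega$, equation (7) gives

$$
\iota(\pi)\mathbf 1_Y=\sum_{\omega\succeq\pi}\iota(\omega)\sum_{S\subseteq E_\omega}(-1)^{|S|}\mathbf 1_{G(X_{\omega^S})}.
$$

On the span of the indicators of compact convex sets there is a linear functional, the Euler characteristic, that equals $1$ on the indicator of every nonempty such set [17]. Applying it, we obtain

$$
\iota(\pi)=\sum_{\omega\succeq\pi}\iota(\omega)\chi_\omega,\qquad
\chi_\omega=\sum_{\substack{S\subseteq E_\omega\\ \omega^S\text{ has a witness}}}(-1)^{|S|}.
$$

Choose $\omega$ with $\iota(\omega)\chi_\omega\ne0$. A witness for $\omega^S$ is also one for $\omega$, so $\omega$ has a witness. If some $j\in E_\omega$ had $v_j\equiv0$ in every witness for $\omega$, the terms $S$ and $S\cup\{j\}$ would cancel in pairs, giving $\chi_\omega=0$. So every $j\in E_\omega$ has a witness with $\omega_jv_j>0$ for large $t$. An average of witnesses now has pattern $\omega$ for large $t$. □

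**Lemma 2.** *An ultimately bounded network has an equilibrium $\xi^*$ whose gate values $u^*$ satisfy $\iota(\operatorname{sgn}u^*)\ne0$.*

**Proof.** An ultimately bounded flow $\varphi^t$ on $\mathbb R^n$ has a compact set that attracts every bounded set uniformly [18]. Let $U$ be an open ball about the origin containing it. Then $\partial U$ contains no equilibrium or periodic point. So the homotopy $(\xi-\varphi^t(\xi))/t$, which starts from $-\Phi_W$, does not vanish there. For large $t$ we have $\varphi^t(\partial U)\subset U$. Hence $\deg(-\Phi_W,U,0)=1$.

Take $\pi=0$, $f=b$ and $g=c$. Then (8) is the network itself, and $G(\eta)-b=s\eta-\Phi_W(\eta)$. For small $s$, the zeros of this map are finitely many rational functions $\eta(s)$, each with a constant pattern. As in Lemma 1, each $[\eta]$ is a trajectory for large $t$. A bounded polynomial is constant, so $\eta(s)$ tends to an equilibrium as $s\to0$.

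Thus all the zeros lie in $U$ for small $s$, and $\iota(0)=\deg(-\Phi_W,U,0)=1$. Lemma 1 now gives a polynomial trajectory whose pattern has nonzero index. It too must be constant. □

A change in the matrices of (4) produces a disturbance that depends on the trajectory. We shall remove it by applying Lemma 1 repeatedly, at finer and finer scales.

For vector functions on $\mathbb R$, write $\|w\|_*=\max_{0\le t\le1}\|w(t)\|$. Call a sequence $(w_k)$ *slow* if $q_k(d/dt)w_k=0$ for monic real polynomials $q_k$ of one degree $d$ whose roots tend to zero. Sums of slow sequences are slow, as are their products with time-independent matrices.

**Lemma 3.** *(a) A slow sequence bounded in $\|\cdot\|_*$ has a subsequence converging to a polynomial, with all derivatives, uniformly on compact sets.*

*(b) Let $M_k\to M$, let $(w_k)$ be slow with $w_k\to w$, and let $p$ be a polynomial with $\dot p=Mp+w$. Then, for large $k$, there is a slow sequence $\eta_k\to p$ with $\dot\eta_k=M_k\eta_k+w_k$.*

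**Proof.** (a) The standard fundamental solutions of $q_k(d/dt)w=0$ converge in the stated sense to $t^l/l!$, $0\le l<d$. These limits are linearly independent on $[0,1]$, so the coefficients of $w_k$ in the fundamental solutions are bounded.

(b) The vector $V=(\eta,w_k,\dots,w_k^{(d-1)})$ satisfies a block triangular system $\dot V=\mathcal M_kV$, with $\mathcal M_k\to\mathcal M$. Let $\Pi_k$ be the spectral projector for the eigenvalues of $\mathcal M_k$ that tend to zero. It converges to the spectral projector onto the generalized kernel of $\mathcal M$. It also leaves the $w_k$-components unchanged, because all eigenvalues of their block tend to zero.

The vectors $V_k=(p(0),w_k(0),\dots,w_k^{(d-1)}(0))$ converge to the initial value of a polynomial solution of $\dot V=\mathcal MV$, which lies in that generalized kernel. The solutions starting from $\Pi_kV_k$ give the required $\eta_k$. □

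Now let $W_k\to W$. For a full pattern $\sigma$, the solutions of

$$
\dot\xi=A_k\xi+B_k\Sigma u+b_k,\qquad u=C_k\xi+D_k\Sigma u+c_k \tag{9}
$$

are exponential polynomials. Let $\mathcal S_{k,\sigma}$ be the finite-dimensional affine space of those whose exponents have modulus below $s_0$. By the choice of $s_0$, these exponents tend to zero. So a sequence of solutions is slow exactly when it lies in these spaces for large $k$.

**Lemma 4.** *Let $\xi^*$ be as in Lemma 2. Along a subsequence, there are a full pattern $\sigma$ and solutions $(\xi_k,u_k)\in\mathcal S_{k,\sigma}$ with $\xi_k\to\xi^*$ such that each gate $j$ satisfies either $u_{k,j}\equiv0$ for all $k$, or*

$$
\sigma_ju_{k,j}/\nu_{k,j}\ \text{ tends to a polynomial that is positive for large } t \tag{10}
$$

*for some numbers $\nu_{k,j}>0$.*

**Proof.** A *configuration* consists of a subsequence, a pattern $\pi$ with $\iota(\pi)\ne0$, a full $\sigma\succeq\pi$, and solutions $\zeta_k=(\xi_k,u_k)\in\mathcal S_{k,\sigma}$ with the following properties, where $Z=Z(\pi)$:

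1. $\xi_k\to\xi^*$;
2. (10) holds for $j\notin Z$;
3. $\delta_k:=\|u_{k,Z}\|_*=o(\nu_k)$, where $\nu_k$ is the minimum of $1$ and the $\nu_{k,j}$ with $j\notin Z$.

A configuration exists. Take $\pi=\operatorname{sgn}u^*$, any full $\sigma\succeq\pi$ and $\nu_{k,j}=1$, eliminate $u$ from (9), and apply Lemma 3(b) to the constant $\xi^*$.

Choose a configuration with $|Z|$ minimal. If $\delta_k=0$ infinitely often, we are done. Otherwise put $\theta_k=(\delta_k/\nu_k)^{1/2}\to0$, and minimize

$$
\|u'_Z\|_*+\theta_k\|\zeta'-\zeta_k\|_*
$$

over $\zeta'=(\xi',u')\in\bigcup_{\sigma'\succeq\pi}\mathcal S_{k,\sigma'}$. A minimizer exists. It lies within $\delta_k/\theta_k=o(\nu_k)$ of $\zeta_k$ and has $\|u'_Z\|_*\le\delta_k$. So, along a subsequence, the minimizers form a configuration with the same $\pi$. Rename them $\zeta_k$, and update $\sigma$ and $\delta_k$ but not $\theta_k$. By the triangle inequality, every $\zeta'$ in the union satisfies

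$$
\|u'_Z\|_*\ge\delta_k-\theta_k\|\zeta'-\zeta_k\|_*. \tag{11}
$$

Suppose that still $\delta_k>0$ for large $k$. Let $w_k$ equal $u_k/\delta_k$ on $Z$ and zero elsewhere. By Lemma 3(a) we may assume that $w_k$ tends to a polynomial $w$. For a full $\sigma'\succeq\pi$, substitute

$$
\xi_k'=\xi_k+\delta_k\eta_k,\qquad u_k'=u_k+\delta_k(v_k-w_k). \tag{12}
$$

Then $u'_{k,Z}=\delta_kv_{k,Z}$ and $\Sigma'u_k'-\Sigma u_k=\delta_k(\Sigma'v_k-\Sigma w_k)$. Hence (12) solves (9) for $\sigma'$ exactly when

$$
\begin{aligned}
\dot\eta_k&=A_k\eta_k+B_k\Sigma'v_k-B_k\Sigma w_k,\\
v_k&=C_k\eta_k+D_k\Sigma'v_k+(I-D_k\Sigma)w_k .
\end{aligned} \tag{13}
$$

Apply Lemma 1 with $f=-B\Sigma w$ and $g=(I-D\Sigma)w$. It gives polynomials $(p,v)$ and a pattern $\omega\succeq\pi$ of nonzero index. Choose $\sigma'\succeq\omega$. By Lemma 3(b), system (13) has slow solutions $(\eta_k,v_k)\to(p,v)$. The resulting $\zeta_k'$ belongs to $\mathcal S_{k,\sigma'}$, and $\|\zeta_k'-\zeta_k\|_*=O(\delta_k)$.

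If $\omega=\pi$, then $v_Z\equiv0$, so $\|u'_{k,Z}\|_*=o(\delta_k)$. This contradicts (11).

If $\omega\ne\pi$, the gates outside $Z$ retain (10), since $\delta_k=o(\nu_k)$. The gates in $Z\setminus Z(\omega)$ satisfy (10) with $\nu_{k,j}=\delta_k$, and those in $Z(\omega)$ have size $o(\delta_k)$. So $\zeta_k'$ is a configuration for $\omega$, contradicting the minimality of $|Z|$.

Thus $\delta_k=0$ infinitely often. □

**Theorem 1.** *For all $n,m$ there is $\gamma=\gamma(n,m)>0$ such that every ultimately bounded network $W$ has an equilibrium $\xi^*$ with the following property. For each $r>0$ there is $c_0>0$ such that, for all small $\varepsilon>0$, every network $W'$ with $\|W'-W\|\le\varepsilon$ has a trajectory satisfying*

$$
\|\xi(t)-\xi^*\|\le r\qquad\text{for }0\le t\le c_0\varepsilon^{-\gamma}.
$$

**Proof.** Take $\xi^*$ from Lemma 2. For $0<\theta<1$, call $W'$ *$\theta$-good* if there are a full pattern $\sigma$, a solution $(\xi,u)$ of (9) with weights $W'$, and numbers $q_1,\dots,q_n$ such that

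$$
\xi^{(n+1)}(0)=\sum_{l=1}^nq_l\xi^{(l)}(0),\qquad \sum_{l=1}^n|q_l|\theta^l\le\theta^{n+1}, \tag{14}
$$

and, for $0\le l\le n$ and all $j$,

$$
\|(\xi-\xi^*)^{(l)}(0)\|\le\tfrac r2\theta^l,\qquad |u_j^{(l)}(0)|\le\theta^l\sigma_ju_j(0). \tag{15}
$$

The derivatives of $\xi$ solve a homogeneous linear system. So the differential relation in (14) holds for all $t$, and it holds for $u$ as well. By induction, (15) then holds for every $l$. Taylor's series gives

$$
\|\xi(t)-\xi^*\|\le\tfrac r2e^{\theta t},\qquad \sigma_ju_j(t)\ge(2-e^{\theta t})\,\sigma_ju_j(0).
$$

Up to time $(\log2)/\theta$ we therefore have $\Sigma u=|u|$. On this interval $\xi$ is a true trajectory of $W'$ and stays within $r$ of $\xi^*$.

Next we show that, for fixed $\theta$, all $W'$ near $W$ are $\theta$-good. Otherwise there are $W_k\to W$ that are not, and we apply Lemma 4 to them. Choose $t_0$ so large that each limit polynomial $P$ in (10) satisfies $|P^{(l)}(t_0)|<\theta^lP(t_0)$ for $1\le l\le n$. After shifting time by $t_0$, (15) holds for large $k$. Moreover, $\dot\xi_k$ is annihilated by a monic polynomial of degree $n$ whose roots tend to zero, which gives (14). This is a contradiction.

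It follows that

$$
\beta(\theta)=\min\big\{1,\ \inf\{\|W'-W\|:W'\text{ is not }\theta\text{-good}\}\big\}>0 .
$$

All derivatives in (14) and (15) are polynomials in $W'$ and $\xi(0)$. Thus $\beta$ is defined by a first-order formula over the reals whose form depends only on $n,m$, with $W,\xi^*,r$ as parameters. By quantifier elimination [19], the graph of $\beta$ is described by sign conditions on polynomials whose number and degrees are bounded in terms of $n,m$. Having no interior, the graph lies in the zero set of a nonzero polynomial $\Psi(\theta,\beta)$ of degree at most some $K=K(n,m)$.

Since $\beta>0$, we may divide out powers of $\beta$ and assume $\Psi(\theta,0)\not\equiv0$. Then, for small $\theta$ and positive constants $c_1,c_2$,

$$
c_1\theta^K\le|\Psi(\theta,0)|=|\Psi(\theta,0)-\Psi(\theta,\beta(\theta))|\le c_2\beta(\theta).
$$

Take $\theta=(2c_2\varepsilon/c_1)^{1/K}$ and $\gamma=1/K$. □

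**Theorem 2.** *Consider any network for (2) that is ultimately bounded at $\lambda=0$. There are a bounded set $\mathcal B$, a sign $\varsigma$ and $c_0>0$ such that, for every small $\lambda$ of sign $\varsigma$, some trajectory starting in $\mathcal B$ has a wrong output throughout*

$$
0\le t\le c_0|\lambda|^{-\gamma(n,m)} .
$$

*If only $b$ and $c$ depend on $\lambda$, and they do so affinely, then $\gamma(n,m)$ can be replaced by $1/n$.*

**Proof.** Take $\xi^*$ from Lemma 2 for $W(0)$. Choose $\varsigma$ with $\varsigma(H_2-H_1)(\xi^*,0)\le0$. By continuity there is $r>0$ such that all states within $r$ of $\xi^*$ have a wrong output for small $\lambda$ of sign $\varsigma$. The first assertion follows from (5) and Theorem 1.

For the second, write $b(\lambda)=b(0)+|\lambda|f$ and $c(\lambda)=c(0)+|\lambda|g$ for $\lambda$ of sign $\varsigma$. Apply Lemma 1 with $\pi=\operatorname{sgn}u^*$ and these constants $f,g$. We obtain $(p,v)$ solving (8) for $t\ge t_0$. The derivative $\dot p$ is a polynomial solution of a homogeneous linear system of dimension $n$, so $p$ and $v$ have degree at most $n$.

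For $t_0\le t\le c_1|\lambda|^{-1/n}$, with $c_1$ small, the vector $u^*+|\lambda|v(t)$ keeps the nonzero signs of $u^*$. On this interval $\xi^*+|\lambda|p(t)$ is therefore a trajectory, and it stays within $r$ of $\xi^*$. □

With $|\lambda|=2^{-L}$, the data have $O(L)$ bits and the time is at least $c_02^{\gamma L}$. By Remark 1, the same bound holds for producing a feasible point with objective error below $2^{-L-5}$. In particular, such a network with feasible outputs cannot reduce the objective error exponentially with constants that are uniform over the instances (2) and the initial states in $\mathcal B$.

The proof uses only the jump of the solution at $\lambda=0$. It applies equally to winner-take-all problems and to the linear program $\max\{\lambda x:|x|\le1\}$, whose data enter naturally as inputs.

**Remark 2.** The smooth counterpart is much easier. Let a vector field be $C^2$ near an equilibrium with Jacobian $J$. On $[0,T]$, $T\ge1$, the operator $d/dt-J$ has a right inverse of norm $O(T^n)$ on continuous functions: integrate backward along the eigenvalues with positive real part, and forward along the others. After a continuous perturbation of size $\varepsilon$, Schauder's theorem gives a trajectory within $\sqrt\varepsilon$ of the equilibrium for a time of order $\varepsilon^{-1/(2n)}$.

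Stability makes the bound stronger. An equilibrium is *semistable* if it is Lyapunov stable and every nearby trajectory converges to a Lyapunov stable equilibrium [20].

**Theorem 3.** *Consider any network for (2). Suppose that at $\lambda=0$ some open set contains equilibria, all of them semistable. Then there are a nonempty open set $\mathcal B$, a sign $\varsigma$ and $c_0>0$ such that, for every small $\lambda$ of sign $\varsigma$, every trajectory starting in $\mathcal B$ has a wrong output for $0\le t\le c_0/|\lambda|$.*

**Proof.** Among these equilibria choose $\xi^*$ with the fewest zero gates. Near it, $\Phi_{W(0)}(\xi^*+\eta)$ equals a positively homogeneous map $N(\eta)$. At nearby equilibria the same gates vanish, by the choice of $\xi^*$. Hence the zeros of $N$ form a linear subspace $V$, and $N$ is invariant under translation by $V$.

By semistability and homogeneity, the induced flow on $\mathbb R^n/V$ is globally asymptotically stable. By compactness of the unit sphere, there is a time $T$ over which it at least halves the distance to $V$.

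Choose $\varsigma$ and $r$ as in Theorem 2, with $r$ small enough for this local description. Within $r$ of $\xi^*$, the vector field changes by $O(|\lambda|)$. Let $d(t)$ be the distance from the trajectory to $\xi^*+V$. Until the trajectory leaves the ball, Gronwall's inequality on successive intervals of length $T$ gives

$$
d(t)=O\big(2^{-t/T}d(0)+|\lambda|\big).
$$

The speed is $O(d(t)+|\lambda|)$, so the displacement is $O(d(0)+|\lambda|t)$. Take for $\mathcal B$ a small ball about $\xi^*$. □

## 4. Illustrative examples

The examples are treated analytically. The first two are tailored to (2) and are not general SVM solvers. Put

$$
\operatorname{sat}_\rho(x)=\tfrac12(|x+\rho|-|x-\rho|),\qquad \psi(x)=x-\operatorname{sat}_1(x).
$$

Both use the readout $\alpha=a\,\big(\tfrac{1-o}2,\tfrac{1+o}2,1\big)$ with $o=\operatorname{sat}_1(\xi_n)$. It equals the solution when $o=\operatorname{sgn}\lambda$.

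**Example 1.** Consider a chain of integrators that is damped when its last member saturates. With $\xi_0=\lambda$ and $\rho=|\psi(\xi_n)|$, let

$$
\begin{aligned}
\dot\xi_j&=\xi_{j-1}-\psi(\xi_j)-\operatorname{sat}_\rho(\xi_j),\qquad 1\le j<n,\\
\dot\xi_n&=\xi_{n-1}-\psi(\xi_n).
\end{aligned} \tag{16}
$$

**Theorem 4.** *The network (16) is ultimately bounded. For each bounded set of initial states there is $C_0$ such that, for $0<|\lambda|\le1/2$, its output equals the solution of (2) for all $t\ge C_0|\lambda|^{-1/n}$. Hence the exponent $1/n$ in Theorem 2 is optimal.*

**Proof.** Boundedness follows successively from $\frac d{dt}|\xi_j|\le|\xi_{j-1}|+1-|\xi_j|$. By symmetry assume $\lambda>0$, and put $\ell=\lambda^{-1/n}$. The set of states with all $\xi_j>0$ and $\xi_n\ge1$ is forward invariant, so it suffices to reach it.

Each equation has the form $\dot\xi_j=\xi_{j-1}-\kappa_j(t)\xi_j$ with $0\le\kappa_j\le2$. Rolle's theorem, applied to $\xi_j\exp\int\kappa_j$, shows inductively that $\xi_j$ has at most $j$ zeros. Time therefore splits into at most $n^2+1$ intervals of constant signs.

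Inside one such interval we have three estimates, for $1\le j<n$ and $\beta,l>0$.

- If $\xi_{j-1}\xi_j<0$ and $|\xi_{j-1}|\ge\beta$ on $[t,t+l]$, then $|\xi_j(t)|\ge\beta l$.
- If $\xi_{j-1}\xi_j>0$ and $|\xi_{j-1}|\ge\beta$ on $[t-1,t]$, then $|\xi_j(t)|\ge\beta/3$.
- If $\xi_{j-1}\xi_j>0$ and $|\xi_{j-1}|\ge\beta\ge2\rho$ on $[t-l,t]$, then $|\xi_j(t)|\ge\min\{1,\beta l/2\}$.

Let $\varsigma=\operatorname{sgn}\xi_{n-1}$. The quantity $\varsigma\xi_n$ increases while it is below $1$, and afterwards stays at least $1$. This divides the interval into two phases.

In the first phase $\dot\rho\le-\rho$, so $\rho\le\lambda/2$ after a time $O(\log(1/\lambda))$. Remove a length $2\ell$ from both ends of the rest of the phase, $n-1$ times. The first and third estimates give $|\xi_j|\ge\lambda\ell^j$ after the $j$th removal. On what remains, $\varsigma\xi_n\in[-5/4,1]$ increases with speed at least $1/\ell$. So the phase lasts $O(\ell)$.

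In the second phase $\dot\rho=|\xi_{n-1}|-\rho$. If $\xi_1,\dots,\xi_{n-1}$ are positive, the invariant set has been reached. Otherwise let $j<n$ be the largest index with $\xi_{j-1}\xi_j<0$, so that $|\xi_j|$ decreases. Remove a length $n$ from both ends of the phase. The first two estimates give $|\xi_{j-1}|\ge3^{-n}\lambda$. The second estimate, applied to $\xi_{j+1},\dots,\xi_{n-1}$ and in the same way to $\rho$, gives $\rho(t)\ge3^{-n}|\xi_j(t)|$. Therefore

$$
\frac d{dt}|\xi_j|\le-3^{-n}(\lambda+|\xi_j|),
$$

and the phase ends within a time $O(\log(1/\lambda))=O(\ell)$. Summing over the intervals proves the theorem. □

For $n=1$ the equilibria of (16) at $\lambda=0$ are semistable, so the order in Theorem 3 is also attained.

**Example 2.** The latch $\dot\xi=\lambda-\xi+2\operatorname{sat}_1(\xi)$, started at zero, solves (2) in time $\log(1+1/|\lambda|)$. It also has a stable equilibrium with a wrong output. On this family, a prescribed initial state thus allows a time linear in $L$, whereas arbitrary initial states force a time exponential in $L$.

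**Example 3.** Consider (3) at $\lambda=0$. On the open set $0<x_i<1$ it reads

$$
\dot x=\mathbf e-(\mathbf e\mathbf e^T+yy^T)x-y\mu,\qquad \dot\mu=y^Tx .
$$

The difference $x_1-x_2$ is conserved and does not affect the other coordinates. On the span of $\mathbf e$ and $y$, the matrix $\mathbf e\mathbf e^T+yy^T$ is positive definite. The Euclidean norm and LaSalle's principle then show that the remaining three-dimensional system is asymptotically stable.

So the equilibria in this open set are semistable, and Theorem 3 applies. Whatever the gains $d_i$, the worst-case computing time of (3) is $\Omega(1/|\lambda|)$. Additional neurons cannot improve this order as long as they preserve semistability and (5).

## 5. Concluding remarks

A fixed, ultimately bounded piecewise-linear network whose weights are Lipschitz in the data needs exponential time, from its worst initial state, to resolve an SVM that nearly has multiple solutions. For the family (2) with affine inputs, $n$ integrators divide the exponent by exactly $n$. Under semistability they do not reduce it at all.

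The bounds concern the dual variables and the dual objective; the classifiers in (2) are close to each other. The slow initial states in Theorem 2 may form a very small set, unlike those in Theorem 3. The results do not cover circuits that are reset before each problem, have infinite gain, or grow with the required precision. We do not know whether the exponent $1/n$ remains valid when the data enter the matrices, or whether Theorem 1 extends to circuits that combine saturations with multipliers.

## References

[1] D.W. Tank, J.J. Hopfield, Simple neural optimization networks: an A/D converter, signal decision circuit, and a linear programming circuit, IEEE Trans. Circuits Syst. 33 (1986) 533–541.

[2] Y. Xia, J. Wang, A one-layer recurrent neural network for support vector machine learning, IEEE Trans. Syst. Man Cybern. B 34 (2004) 1261–1269.

[3] R. Perfetti, E. Ricci, Analog neural network for support vector machine learning, IEEE Trans. Neural Networks 17 (2006) 1085–1091.

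[4] Y. Yang, Q. He, X. Hu, A compact neural network for training support vector machines, Neurocomputing 86 (2012) 193–198.

[5] X. Gao, L. Liao, A new projection-based neural network for constrained variational inequalities, IEEE Trans. Neural Networks 20 (2009) 373–388.

[6] M.K. Kozlov, S.P. Tarasov, L.G. Khachiyan, The polynomial solvability of convex quadratic programming, USSR Comput. Math. Math. Phys. 20 (1980) 223–228.

[7] L.R. Marino, General theory of metastable operation, IEEE Trans. Comput. 30 (1981) 107–115.

[8] Y. Arjevani, S. Shalev-Shwartz, O. Shamir, On lower and upper bounds in smooth and strongly convex optimization, J. Mach. Learn. Res. 17 (2016).

[9] Y. Arjevani, O. Shamir, On the iteration complexity of oblivious first-order optimization algorithms, Proc. ICML, 2016, arXiv:1605.03529.

[10] M. Muehlebach, M.I. Jordan, Continuous-time lower bounds for gradient-based algorithms, Proc. ICML, 2020.

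[11] A. Ben-Hur, J. Feinberg, S. Fishman, H.T. Siegelmann, Probabilistic analysis of a differential equation for linear programming, J. Complexity 19 (2003) 474–510.

[12] J. Šíma, P. Orponen, Continuous-time symmetric Hopfield nets are computationally universal, Neural Comput. 15 (2003) 693–733.

[13] W.P.M.H. Heemels, J.M. Schumacher, S. Weiland, The rational complementarity problem, Linear Algebra Appl. 294 (1999) 93–135.

[14] O.Ya. Viro, Some integral calculus based on Euler characteristic, Lecture Notes in Math. 1346, Springer, 1988, pp. 127–138.

[15] I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47 (1974) 324–353.

[16] A. Griewank, On stable piecewise linearization and generalized algorithmic differentiation, Optim. Methods Softw. 28 (2013) 1139–1178.

[17] A. Barvinok, A Course in Convexity, American Mathematical Society, 2002, Section I.7.

[18] J.K. Hale, Asymptotic Behavior of Dissipative Systems, American Mathematical Society, 1988, Section 3.4.

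[19] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

[20] S.P. Bhat, D.S. Bernstein, Nontangency-based Lyapunov tests for convergence and stability in systems having a continuum of equilibria, SIAM J. Control Optim. 42 (2003) 1745–1775.
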